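# How Many Times Can One Change Be Sold? Refinement Beyond Pairwise Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

An open frontier challenge pays for changes that raise a public score, and its identities cost nothing. An operator can therefore cut one change into pieces and place them around the changes of others. Zanolini and Le showed that Shapley sharing makes this useless when changes interact only in pairs. What survives beyond pairs? We answer for exact scores, removable changes and rules that pay out exactly the progress made. With three-way interactions of arbitrary sign, every rule has a record on which a change of arbitrarily small gain collects two thirds of the money. If no change ever lowers the score, the damage can be bounded. We compare an operator's pay with its *worth*, the most that its changes together add to any set of the $n$ other changes. The worst ratio is $n+1$ when each step is paid its gain, and $(1+o(1))\sqrt{\pi n/2}$ under the Shapley value. The best possible ratio is $(1+o(1))\ln n$, with no limit on the number of pieces. With interactions of order at most $k$ and no limit on $n$, it is $\Theta(\log k)$. One explicit rule attains both. If pay may never be taken back, the best ratio is $\Theta(\log^2 n)$.

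## 1 Introduction

A frontier challenge accepts a change when it beats the current best, and then pays for it. The operator who writes the code decides where one change ends and the next begins. It can *refine* a change: replace it by pieces that together have the same effect, and submit them at different times under different identities.

Zanolini and Le [1] solve this problem when the score is a sum of terms for single changes and for pairs. Among their follower-financed royalties, exactly one resists every refinement, and it pays Shapley values. None both resists every refinement and protects earlier pay from later steps. Their analysis excludes refinements that create a three-way term. But the operator designs the pieces, so a sponsor cannot count on that exclusion.

Three changes show the difficulty. Let any one of them score 2, any two score 3, and all three score 5. A pair adds 3 whether or not the remaining change is present. So each pair could be the two halves of one change of gain 3 that interacts with nothing. A rule that hands out 5 gives some pair at least $10/3$, and the owner of that pair has profited from the cut. We ask how large this profit must be.

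**Contributions.**

- **The existing rules** (Section 3). Call a landscape of scores *monotone* if no change ever lowers the score. On such landscapes, against $n$ changes of others, the per-step rule can pay an operator $n+1$ times its worth. The Shapley value can pay about $\sqrt{\pi n/2}$ times its worth. Both figures are tight (Proposition 2).
- **Three-way interactions** (Section 4). Without monotonicity, no rule bounds the ratio. Six changes suffice to show this (Theorem 1).
- **Monotone landscapes** (Section 5). Every rule can be made to pay $\ln n-O(\ln\ln n)$ times the gain of a change that, unrefined, interacts with nothing (Theorem 2). The *concave rule* pays at most $2+\ln n$ times an operator's worth (Theorem 3). With interactions of order at most $k$, the two bounds are $\ln k-O(\ln\ln k)$ and $2+2\ln k$.
- **Pay that is never taken back** (Section 6). On monotone landscapes, this requirement raises the best ratio to $\Theta(\log^2 n)$ (Theorem 4).

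All results assume that every subset of the accepted changes can be scored exactly, and that the total paid equals the progress. They are worst-case results. We make no claim about equilibria or efficient computation.

## 2 The model

We use the change model of [1] at price 1, without its pairwise assumption. For a vector $y$ indexed by changes, write $y(S)=\sum_{c\in S}y_c$.

### 2.1 Records and rules

**Definition 1 (Record).** A *landscape* on a finite set $C$ of changes is a function $p:2^C\to\mathbb R$ with $p(\emptyset)=0$. A *record* is a landscape with an ordering $c_1,\dots,c_N$ of $C$ in which every step is accepted: $p(C_i)>p(C_{i-1})$, where $C_i=\{c_1,\dots,c_i\}$.

A change $c\notin S$ *adds* $p(S\cup\{c\})-p(S)$ to $S$. The landscape is *monotone* if this amount is never negative, and *strictly monotone* if it is always positive. In the strict case every ordering is a record. A change is *independent* if it adds the same amount, its *gain*, to every set.

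The landscape has *order at most $k$* if it is a polynomial of degree at most $k$ in the indicators of the changes. The pairwise landscapes of [1] have order at most 2.

**Definition 2 (Rule).** A *rule* maps each record to payments $U\in\mathbb R^C$. For a randomised rule these are expectations. A rule is

- *balanced* if $U(C)=p(C)$;
- *plain* if it pays each independent change its gain;
- *non-expropriating* if appending a step never lowers the payment of an earlier step.

A rule sees the ordering and the whole landscape on the accepted changes. It sees neither future changes nor owners. Each step may use a fresh identity, so any non-empty $G\subsetneq C$ may belong to one operator, who earns $U(G)$. We write $n=|C\setminus G|$.

A step in [1] may carry several changes. Our rules treat such a step as one change, and our lower bounds use one change per step, so this costs no generality.

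The *per-step rule* pays $c_i$ the amount $p(C_i)-p(C_{i-1})$ and has all three properties. The *Shapley value* averages these payments over all orderings. It is balanced and plain.

### 2.2 What a refinement leaves fixed

To *merge* $G$ is to replace it by one change that adds $p(S\cup G)-p(S)$ to each $S\subseteq C\setminus G$. Then $G$ is a *refinement* of that change, and the positions of its pieces are their *timing*. Merging keeps a landscape monotone and does not raise its order.

**Definition 3 (Worth; resale factor).** The *worth* of $G$ is
$$W(G)=\max_{S\subseteq C\setminus G}\big[p(S\cup G)-p(S)\big].$$
The *resale factor* of a rule, on a class of records and sets $G$ of positive worth, is the supremum of $U(G)/W(G)$.

Worth is the most favourable account of what an operator contributed. Neither refinement nor timing alters it. A resale factor of 10 means that an operator can be paid for that contribution ten times over.

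**Lemma 1.** *On a monotone landscape, $p(S\cup G)-p(S\setminus G)\le W(G)$ for all $S$ and $G$. Worth is non-decreasing and subadditive in $G$. If changes are deleted from the landscape, what remains of $G$ has worth at most $W(G)$.*

The benchmark in [1] is the pay of the unrefined change at its best timing. For an independent change under a plain rule, that pay equals the worth. Theorems 1 and 2 use such changes, so for plain rules they hold under both benchmarks. Corollary 3 gives an upper bound under the benchmark of [1].

## 3 Which rule for which landscape

| Landscapes | Per-step | Shapley value | Best balanced rule | Best balanced, non-expropriating rule |
|---|---|---|---|---|
| Order 3, any signs | unbounded | unbounded | unbounded | unbounded |
| Monotone, at most $n$ other changes | $n+1$ | $(1+o(1))\sqrt{\pi n/2}$ | $(1+o(1))\ln n$ | $\Theta(\log^2 n)$ |
| Monotone, order at most $k$, any $n$ | – | $\ge(k-2)/8$ | $\Theta(\log k)$ | – |

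*Table 1. Resale factors, with any number of pieces. A dash marks a case we do not settle.*

**Proposition 2 (The existing rules).** *Consider monotone landscapes.*

*(a) With at most $n$ other changes, the per-step rule has resale factor $n+1$.*

*(b) With at most $n$ other changes, the Shapley value has resale factor*
$$\Gamma_n=\sum_{j=0}^n\binom nj\Big(\frac jn\Big)^j\Big(1-\frac jn\Big)^{n-j}=(1+o(1))\sqrt{\pi n/2}.$$

*(c) With order at most $k$ and any $n$, the Shapley value has resale factor at least $(k-2)/8$.*

The attack in (a) and (b) makes an improvement switch off as changes of others arrive. Further pieces switch it on again, and are paid again. Proofs of Lemma 1 and Proposition 2 are in Appendix A.

**Paying royalties pair by pair does worse.** The clamped and signed royalties of [1] remove a pair of changes from the final set to measure its interaction. If the interaction is positive, a share $\alpha>0$ of it passes from the later owner to the earlier one. Let $M$ pieces precede one change of another operator, and let $p(S)=\mathbf 1\{S=C\}+\eta|S|$ for small $\eta>0$. Each pair has measured interaction 1. The pieces collect more than $\alpha M$ on a worth of $1+\eta M$.

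## 4 Theory I: three-way interactions

**Theorem 1.** *Fix a balanced rule and $\eta>0$. Take three independent changes with gains $4\eta$, $\frac12+\eta$ and $\frac12+\eta$. The first has a refinement into four pieces, on a landscape of order 3, and a timing with every step accepted, that earns at least two thirds of the total paid.*

*Proof.* Split six changes into pairs $A_1,A_2,A_3$. With $a_i=|S\cap A_i|$, put
$$w(S)=\tfrac12\big[1-(1-a_1)(1-a_2)(1-a_3)\big],\qquad p(S)=w(S)+\eta|S|.$$
This landscape has order 3. Submit one change from each pair, and then the other three. Along this ordering $w$ takes the values $0,\frac12,\frac12,\frac12,\frac12,\frac12,1$, so every step is accepted.

Let $G_i=C\setminus A_i$. For $S\subseteq A_i$ we have $w(S)=w(S\cup G_i)=|S|/2$. Merging $G_i$ therefore gives the three independent changes of the statement. Each change lies in two of the sets $G_i$, so $\sum_iU(G_i)=2p(C)$. Some $G_i$ earns at least $\frac23p(C)$. ∎

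In this landscape some pieces lower the score when added to certain sets. We now rule that out.

## 5 Theory II: monotone landscapes

### 5.1 Every rule pays about ln n times

**Theorem 2.** *For every large $N$ there is a strictly monotone record with at most $N$ changes and the following property. Under every balanced rule, some set $G$ that merges to an independent change has*
$$U(G)\ge\big(\ln N-O(\ln\ln N)\big)\,W(G).$$

Here both $n$ and the order are at most $N$. So the resale factor is at least $\ln n-O(\ln\ln n)$ with at most $n$ other changes. It is at least $\ln k-O(\ln\ln k)$ with order at most $k$.

*Proof sketch.* We take many overlapping sets, any of which could be the operator's. The score of $S$ is a truncated count of how many of them are needed to cover $S$. Each set, merged, then adds exactly 1. Every change lies in a fraction $1/q$ of the sets, and the total score is $q^2$. Hence the average set is paid $q$. About $e^q$ changes suffice (Appendix B).

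### 5.2 A rule that matches the bound

Imagine charging each change $c$ a rent $y_c$ for being used. The largest surplus is then $\sigma(y)=\max_S[p(S)-y(S)]$. We look for rents at which every change is used with the same probability $t$.

**Definition 4 (Concave rule).** For $t\in[0,1]$, let
$$\varphi(t)=\max\big\{\mathbb E\,p(S):\ \Pr(c\in S)=t\text{ for all }c\big\}=\min_{y\in\mathbb R^C}\big[\sigma(y)+t\,y(C)\big].$$
The maximum is over all distributions of $S\subseteq C$, and the equality is linear programming duality. Let $y^t$ be the minimiser of least Euclidean norm. The *concave rule* pays
$$U_c=\int_0^1y^t_c\,dt.$$

The Shapley value integrates the gradient of the multilinear extension of $p$ along the diagonal [2]. The concave rule does the same with the least concave extension.

**Theorem 3.** *On monotone landscapes the concave rule is balanced, plain and non-negative, and it ignores the ordering. If the order is at most $k$, every non-empty $G$ with $n=|C\setminus G|\ge1$ has*
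$$U(G)\le\big(2+\ln\min\{n,\ k^2,\ |G|\}\big)\,W(G).$$

The rule needs no knowledge of $n$, $k$ or $G$.

*Proof sketch.* A set of largest surplus would drop its pieces of $G$ if their rent exceeded $W(G)$. This gives $y^t(G)\le W(G)/t$, whose integral diverges at 0. Each of the three parameters removes the divergence in its own way. For $k$ we use Markov's inequality for polynomials. For $n$ we show that, below $t=1/n$, the other changes receive all the rent except at most $2W(G)$ (Appendix C).

**Corollary 3 (The best-timing benchmark).** *On strictly monotone landscapes there is a balanced, plain, non-negative rule with the following property. No refinement and timing pays an operator more than $3+\ln\min\{n,k^2\}$ times what it earns by submitting its changes as one last step. Here $k$ bounds the order after refinement.*

With Theorem 2, this shows that $(1+o(1))\ln n$ is also the best approximation to refinement-proofness in the sense of [1], among plain balanced rules on strictly monotone landscapes.

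## 6 Theory III: pay that is never taken back

The concave rule revises all payments when a step arrives. The next rule only adds to them. It pays a new change the least that it adds to any set, and shares out the rest of the step's progress.

**Definition 5 (Pooled royalty).** On a monotone record, let $g_i(c)$ be the least amount that $c\in C_i$ adds to a subset of $C_i\setminus\{c\}$. The landscape $p_i(S)=p(S)-g_i(S)$ on $C_i$ is monotone. Let $W_i$ be its worth function. When $c_i$ is accepted:

1. Pay $c_i$ the amount $g_i(c_i)$. The *pool* is $r_i=p(C_i)-p(C_{i-1})-g_i(c_i)\ge0$. If it is zero, stop.
2. Call a non-empty $A\subseteq C_i$ *negligible* if $W_i(A)\le r_i/\big(2(|C_i\setminus A|+1)\big)$. Let $F_i$ be the union of the negligible sets.
3. Compute the concave rule for $p_i$ restricted to $C_i\setminus F_i$. Share $r_i$ in proportion to its payments.

Step 2 stops a small contribution from drawing on a long series of much larger ones.

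**Theorem 4.** *Consider monotone records.*

*(a) The pooled royalty is well defined, balanced, plain, non-negative and non-expropriating. With at most $n$ other changes and order at most $k$, its resale factor is at most*
$$1+2\big(2+\ln\min\{n,k^2\}\big)\big(1+2\ln(n+1)\big).$$

*(b) For all large $n$, every balanced non-expropriating rule has resale factor at least $(\ln n)^2/12$. This holds already on strictly monotone records with at most $n$ changes in all.*

In words, protecting earlier pay costs one more logarithmic factor. The per-step rule gives the same protection with a factor of $n+1$.

*Proof sketch.* For (a), the pools on which $G$ can draw total $O(n^2)\,W(G)$. Each doubling of their running total pays $G$ at most $O(\log n)\,W(G)$. For (b), we add copies of the set system of Theorem 2 in phases of doubling size. In each phase, every new set is joined to the set that has earned most so far. This leaves its worth near 1, and the rule cannot recover what it has paid. The leader gains $\Omega(\log n)$ per phase on average, over $\Omega(\log n)$ phases (Appendix D).

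## 7 Related work

**The model and the pairwise case come from Zanolini and Le.** Refinement, timing and non-expropriation are taken from [1]. Theorems 1–3 show how far their characterisation of the Shapley royalty extends. Theorem 4 puts a rate on their trade-off between refinement and non-expropriation, for monotone landscapes.

**Exact resistance to splitting was known to fail.** Our merge is Lehrer's amalgamation [3]. Knudsen and Østerdal [4] and van den Brink [5] prove impossibility results for merging, splitting and collusion in cooperative games. Burnat and Davidson [6] compute the gain from splitting under semivalues in unanimity games, and limit manipulation using outside evidence that links submissions. We use no such evidence and optimise over all balanced rules. Capping a player's pay by its largest marginal contribution goes back to Milnor [7].

**A logarithm in the total number of changes follows from known results.** Worth is subadditive. The approximation of subadditive functions by additive ones [8, 9] therefore gives a balanced rule with factor $O(\log|C|)$. The operator controls $|C|$, however. Theorem 3 gives bounds that do not depend on the number of pieces. For monotone subadditive $p$ we have $W=p$, so it also improves the factor in that approximation to $2+2\ln k$ for functions of order $k$. Theorem 2 builds on the classical gap between integral and fractional covers [10]. What it adds is a truncation that makes every merged set independent.

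**The tools have precedents.** Integrating prices along the diagonal is due to Aumann and Shapley [11]. Dütting, Kesselheim and Lucier [12] derive prices from distributions over sets with bounded marginals. Lemma 5 is a real-valued form of the bound on fractional block sensitivity by squared degree [13], and its proof follows Anshu, Ben-David and Kundu [14]. The sum $\Gamma_n$ appears in Shtarkov's work on universal coding [15].

**Non-decreasing payments appear in online cooperative games.** Ge et al. [16] and Aziz, Guo and Sun [17] study them together with incentives to arrive early and to take part. Our adaptive construction is in the spirit of the lower bounds for online set cover [18], although we bound payments rather than the size of a cover.

## 8 Conclusion

**The open problems.** For order $k$, the leading coefficient of $\ln k$ lies between 1 and 2. For non-expropriating rules the leading constant is open too. We also do not know whether their factor must grow with $n$ at a fixed order $k\ge3$.

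**Three limits.** First, our rules read the whole landscape, which may need exponentially many exact scores. Second, the lower bounds let the operator know the other changes and give its pieces any interactions the class allows. How much of this real code permits is an empirical question. Third, a copy of another operator's change can have high worth, so our guarantees do not prevent the copy attack of [1].

## Appendix A. Proofs for Sections 2 and 3

*Proof of Lemma 1.* The first claim is the definition of $W(G)$, applied to $S\setminus G$. For any $S$ and any $G'\subseteq G$, monotonicity then gives
$$p(S\cup G')-p(S)\le p(S\cup G)-p(S\setminus G)\le W(G).$$
This proves that $W$ is non-decreasing, and also the claim about deletion. Adding two sets one after the other and applying the display to each proves subadditivity. ∎

*Proof of Proposition 2.* Below, $S$ ranges over sets of other changes and $P$ over sets of pieces. For (a) and (b) we use $n$ other changes, $M$ pieces and
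$$p(S\cup P)=2|S|+\mathbf 1\{|P|\ge\theta_{|S|}\}+\eta|P|,\qquad\theta_j=1+\lfloor j(M-1)/n\rfloor.\tag{1}$$
This landscape is strictly monotone for $\eta>0$. Since $1\le\theta_j\le M$, the pieces merge to an independent change of gain $1+\eta M$.

(a) In any record, the steps of $G$ form at most $n+1$ runs of consecutive steps. By Lemma 1 each run earns at most $W(G)$. For the lower bound take $M=n+1$ in (1), so that $\theta_j=j+1$. Alternate pieces and other changes, beginning with a piece. Each piece earns $1+\eta$. Let $\eta\to0$.

(b) Adding independent changes of others alters neither the Shapley pay of $G$ nor its worth. So assume there are exactly $n$ other changes. Let $f_S(t)=\mathbb E\,p(S\cup P)$, where $P$ contains each piece independently with probability $t$. Owen's formula [2] says that the Shapley value of $c$ is the integral over $t\in[0,1]$ of the $c$-th partial derivative of the multilinear extension at $(t,\dots,t)$. Summing over $G$,
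$$U(G)=\sum_{S\subseteq C\setminus G}\int_0^1t^{|S|}(1-t)^{n-|S|}f_S'(t)\,dt.$$
Here $f_S'\ge0$ and $\int_0^1f_S'\le W(G)$. The weight $t^j(1-t)^{n-j}$ is largest at $t=j/n$. Hence $U(G)\le\Gamma_nW(G)$.

In (1), $f_S'$ is $\eta M$ plus the density of the $\theta_{|S|}$-th smallest of $M$ independent uniform variables. Let $M\to\infty$ with $\eta M\to0$. This order statistic tends to $|S|/n$ in probability, so $U(G)\to\Gamma_n$ and $W(G)\to1$. Finally, Stirling's formula gives
$$\Gamma_n\sim\sqrt{\frac n{2\pi}}\int_0^1\frac{dx}{\sqrt{x(1-x)}}=\sqrt{\frac{\pi n}2}.$$

(c) Let $\ell$ be the largest odd integer with $2\ell-1\le k$, so $\ell\ge k/2-1$. Let $T_\ell$ be the Chebyshev polynomial of degree $\ell$. Define $\psi(0)=0$ and $\psi'(z)=(T_\ell(z)/z)^2$. Then $\psi$ is a strictly increasing polynomial of degree $2\ell-1$. Since $|T_\ell(\sin x)|=|\sin\ell x|$, we have $\psi'(0)=\ell^2$ and $\psi'(z)\le\min\{\ell^2,z^{-2}\}$ on $[-1,1]$.

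Take $n$ pieces, $n$ other changes and
$$p(S\cup P)=\psi\big((|P|-|S|)/n\big)+2\ell^2|S|/n.$$
This is strictly monotone and has order at most $k$. Also $W(G)\le\int_{-1}^1\psi'\le4\ell$. For the changes that precede a given piece in a random ordering, $(|P|-|S|)/n\to0$ in probability as $n\to\infty$. So each piece has Shapley value $(\ell^2+o(1))/n$, and $U(G)\to\ell^2$. The factor is at least $\ell/4\ge(k-2)/8$. ∎

## Appendix B. Proof of Theorem 2

**Lemma 4 (A set system).** *For each integer $q\ge3$ there are a set $X$ of size $N_q=\lceil q^4e^{q+4}\rceil$ and subsets $G_1,\dots,G_{q^4}$ such that:*

*(i) every element lies in exactly $q^3$ of the subsets;*

*(ii) any two subsets meet;*

*(iii) no subset is covered by $q^2$ of the others.*

*In particular, covering $X$ takes more than $q^2$ subsets.*

*Proof.* Put each element, independently, into $q^3$ subsets chosen uniformly at random. This gives (i). Let $x=q^3/(q^4-q^2)=q/(q^2-1)\le3/8$. An element lies in a given subset and outside $q^2$ given others with probability
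$$\frac1q\prod_{i=0}^{q^2-1}\Big(1-\frac{q^3-1}{q^4-1-i}\Big)\ge\frac{(1-x)^{q^2}}q\ge\frac{e^{-q^2(x+x^2)}}q\ge\frac{e^{-q-3}}q=:\rho.$$
The last inequality uses $q^2x\le q+1$ and $q^2x^2\le2$. An element lies in two given subsets with probability at least $1/(2q^2)\ge\rho$.

Conditions (ii) and (iii) consist of at most $(q^4)^{q^2+2}$ requirements. Each fails with probability at most $e^{-\rho N_q}\le e^{-eq^3}$. Since $4(q^2+2)\ln q<eq^3$, all of them hold with positive probability.

A cover of $X$ by at most $q^2$ subsets would omit some subset and cover it, contrary to (iii). ∎

*Proof of Theorem 2.* Take this system with $C=X$, and put $h=q^2$. Let $\kappa(S)$ be the least number of subsets that cover $S$. Define
$$p_0(S)=\begin{cases}\min\{\kappa(S),h\}&\text{if $S$ meets every }G_j,\\ \min\{\kappa(S),h-1\}&\text{otherwise.}\end{cases}$$
Then $p_0$ is monotone, $p_0(\emptyset)=0$ and $p_0(X)=h$.

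We claim that $p_0(S\cup G_j)=p_0(S)+1$ whenever $S\cap G_j=\emptyset$. The set $S$ falls under the second line of the definition. By (ii), $S\cup G_j$ falls under the first. Always $\kappa(S\cup G_j)\le\kappa(S)+1$.

- Suppose $\kappa(S\cup G_j)\le h$. By (iii), a least cover of $S\cup G_j$ uses $G_j$, which covers nothing of $S$. So $\kappa(S)=\kappa(S\cup G_j)-1\le h-1$, and the claim holds.
- Suppose $\kappa(S\cup G_j)>h$. Then $\kappa(S)\ge h$, so the two values are $h$ and $h-1$.

Now let $p(S)=p_0(S)+|S|/(qN_q)$, with any ordering. This landscape is strictly monotone. Each $G_j$ merges to an independent change of gain at most $1+1/q$. By (i) and balance,
$$\frac1{q^4}\sum_jU(G_j)=\frac{p(X)}q\ge q.$$
So some $G_j$ has $U(G_j)/W(G_j)\ge q/(1+1/q)\ge q-1$. The largest $q$ with $N_q\le N$ is $\ln N-O(\ln\ln N)$. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 3

We use Markov's inequality in this form: a polynomial of degree at most $D$ that maps $[0,1]$ into $[0,W]$ has derivative at most $D^2W$ in absolute value on $[0,1]$.

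**Lemma 5 (after [13, 14]).** *Let $u:2^C\to[0,W]$ have order at most $k$, with $u(\emptyset)=0$. If a random set $S$ contains each change with probability at most $t>0$, then $\mathbb E\,u(S)\le\frac{\pi^2}4k^2tW$.*

*Proof.* By continuity, we may assume that $S$ is uniform on a list $S_1,\dots,S_\ell$. Repeating the list makes $\ell$ as large as we like. Each change lies in at most $t\ell$ entries.

Let $D=\lceil\frac\pi2\sqrt{t\ell}\,\rceil$ and $\beta=1-\cos(\pi/D)$. Then $\beta\le\pi^2/(2D^2)\le2/(t\ell)$. So the polynomial $\chi(z)=\frac12\big(1-T_D(1-\beta z)\big)$ maps $[0,t\ell]$ into $[0,1]$. Also $\chi(0)=0$ and $\chi(1)=1$.

For $b\in\{0,1\}^\ell$, let $f(b)$ be the multilinear extension of $u$ at the point with coordinates $\chi\big(\sum_{j:\,c\in S_j}b_j\big)$, $c\in C$. Then $f$ has degree at most $kD$ and values in $[0,W]$. It is 0 at the origin and $u(S_j)$ at the $j$-th unit vector.

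Let the $b_j$ be independent with mean $\theta$. Then $\mathbb Ef(b)$ is a polynomial in $\theta$ of degree at most $kD$, with values in $[0,W]$ on $[0,1]$. Its derivative at 0 is $\sum_ju(S_j)$. Markov's inequality gives $\mathbb E\,u(S)\le k^2D^2W/\ell$. Let $\ell\to\infty$. ∎

*Proof of Theorem 3.* The definition makes no use of the ordering.

**Balance.** As the value of a linear program whose right-hand side is affine in $t$, the function $\varphi$ is concave and piecewise linear. We have $\varphi(0)=0$ and $\varphi(1)=p(C)$. Let $y$ be a minimiser at a point inside a linear piece. The line $t\mapsto\sigma(y)+t\,y(C)$ lies above $\varphi$ and touches it there, so it agrees with $\varphi$ on that piece. Thus $y^t$ is constant inside each piece, and $y^t(C)=\varphi'(t)$ there. Hence
$$\int_0^sy^t(C)\,dt=\varphi(s)\qquad(0\le s\le1).\tag{2}$$
At $s=1$ this is balance.

**Single changes.** Let $S_t$ be a random set that attains $\varphi(t)$. By complementary slackness, every set in its support maximises $p(S)-y^t(S)$. For $0<t<1$, some set $S$ in the support omits $c$. Adding $c$ cannot raise its surplus, so $y^t_c\ge p(S\cup\{c\})-p(S)$. Some other set $S'$ in the support contains $c$, so $y^t_c\le p(S')-p(S'\setminus\{c\})$. Thus $y^t_c$, and hence $U_c$, lies between the least and the greatest amount that $c$ adds. The rule is therefore non-negative and plain.

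**The basic bound.** Write $W=W(G)$ and $u(S)=p(S)-p(S\setminus G)$. Then $u(\emptyset)=0$, and $0\le u\le W$ by Lemma 1. Dropping $G$ from a set in the support cannot raise its surplus, so $y^t(S_t\cap G)\le u(S_t)$. Taking expectations,
$$t\,y^t(G)\le\mathbb E\,u(S_t)\le W.\tag{3}$$
We will also use $\int_0^1\min\{a,1/t\}\,dt=1+\ln a$ for $a\ge1$.

**The bound in $|G|$.** Each $c\in G$ has $y^t_c\le W$. With (3), this gives $U(G)\le(1+\ln|G|)W$.

**The bound in $k$.** The function $u$ has order at most $k$. Since $\pi^2/4<e$, Lemma 5 and (3) give $y^t(G)\le W\min\{ek^2,1/t\}$. Hence $U(G)\le(2+\ln k^2)W$.

**The bound in $n$.** Let $O=C\setminus G$ and $s=1/n$. Fix $t\in(0,s)$. The set $S_t$ meets $O$ with probability at most $nt<1$. So its support contains some $S\subseteq G$, and
$$\sigma(y^t)=p(S)-y^t(S)\le p(G)\le W.$$
Now apply the rents $y^t$ to the random set $S_s$. By Lemma 1 and the definition of $\sigma$,
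$$\varphi(s)\le\mathbb E\,p(S_s\cap O)+W\le\mathbb E\,y^t(S_s\cap O)+\sigma(y^t)+W\le s\,y^t(O)+2W.$$
Averaging over $t\in(0,s)$ gives $\varphi(s)\le\int_0^sy^t(O)\,dt+2W$. By (2), this says that $\int_0^sy^t(G)\,dt\le2W$. By (3), the interval $[s,1]$ contributes at most $W\ln n$. Hence $U(G)\le(2+\ln n)W$. ∎

*Proof of Corollary 3.* Let $U$ be the concave rule, let $c$ be the last change, and let $g(d)$ be the least amount that $d$ adds to any set. Put
$$U'_c=W(\{c\}),\qquad U'_d=g(d)+\beta\big(U_d-g(d)\big)\quad(d\ne c).$$
At $\beta=1$ the total is at least $p(C)$, because $U_c\le W(\{c\})$. At $\beta=0$ it is at most $p(C)$: add, one at a time, the changes of a set attaining $W(\{c\})$, then $c$, then the rest. So some $\beta\in[0,1]$ balances $U'$, and we use the largest. The rule is plain and non-negative.

For $d\ne c$ we have $U'_d\le U_d$. If $c\in G$, then $U'_c\le W(G)$. Hence $U'(G)\le U(G)+W(G)$, and Theorem 3 applies. An operator that submits its changes as one last step is paid exactly $W(G)$. That ordering is accepted, by strict monotonicity. ∎

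## Appendix D. Proof of Theorem 4

*Proof of (a).* Let $w_i=r_1+\dots+r_i$.

**The rule is well defined.** Let $r_i>0$. We first show that $W_i(F_i)\le r_i/2$. This is clear if $F_i$ is empty. Otherwise choose a negligible set $A$ with the smallest value of $a=|C_i\setminus A|$. Every negligible set has worth at most $r_i/(2(a+1))$. By Lemma 1, so does every single change in $F_i$. Since $F_i$ is the union of $A$ and at most $a$ single changes, subadditivity gives the claim.

For $j\le i$ we have $g_i(c_j)\le g_j(c_j)$, because the minimum is over more sets. So $p_i(C_i)\ge p(C_i)-\sum_{j\le i}g_j(c_j)=w_i$. Therefore
$$p_i(C_i\setminus F_i)\ge w_i-r_i/2\ge w_i/2>0,\tag{4}$$
and the proportions in step 3 exist.

**Its properties.** Each step hands out exactly its own progress, in non-negative amounts. So the rule is balanced, non-negative and non-expropriating. An independent change receives its gain in step 1. It adds nothing under any $p_i$, so the concave rule gives it no share of a pool. The rule is plain.

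**Its resale factor.** Fix $G$. Write $W=W(G)$ for its worth in the final record, and $K=2+\ln\min\{n,k^2\}$.

For $c_i\in G$, the amount $g_i(c_i)$ is at most what $c_i$ adds to $G\cap C_{i-1}$. These amounts telescope, so step 1 pays $G$ at most $p(G)\le W$ in all.

By Lemma 1 and $g_i\ge0$, we have $W_i(G\cap C_i)\le W$. If $r_i\ge2(n+1)W$, then $G\cap C_i$ is empty or negligible, and gets nothing from the pool. Call step $i$ *active* if $0<r_i<2(n+1)W$.

At an active step, the landscape in step 3 is monotone and has order at most $k$. It has at most $n$ changes outside $G$, and the part of $G$ in it has worth at most $W$. The concave rule pays that part at most $KW$. This follows from Theorem 3, or from balance if no other change remains. By (4), $G$ receives at most
$$r_i\min\{1,\ 2KW/w_i\}.$$

The active pools of other operators' steps total at most $2n(n+1)W$. The steps of $G$ form at most $n+1$ runs, each with progress at most $W$, so their pools total at most $(n+1)W$. All active pools together are thus at most $2KW(n+1)^2$. Since $w_i$ is at least the running total of the active pools, $G$ receives from them at most
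$$\int_0^{2KW(n+1)^2}\min\Big\{1,\frac{2KW}w\Big\}\,dw=2KW\big(1+2\ln(n+1)\big).$$
Adding the payments of step 1 proves (a). ∎

*Proof of (b).* Fix a balanced non-expropriating rule and $q\ge3$. Put $N=2^{q+1}N_q$ and $\eta=1/(qN)$. We build a record in $q$ phases, together with families of sets $\mathcal A_0\subseteq\dots\subseteq\mathcal A_q$. Start with $\mathcal A_0=\{\emptyset\}$, $A_0=\emptyset$ and $L_0=0$.

**Phase $j$.** Append, in any ordering, $2^j$ disjoint new copies of the system of Lemma 4. Let $B_j$ be the set of new changes, and $\mathcal G_j$ the collection of their $2^jq^4$ subsets. Put
$$\mathcal A_j=\mathcal A_{j-1}\cup\{A_{j-1}\cup G:\ G\in\mathcal G_j\}.$$
The score of $S$ is $\eta|S|$ plus the least number of members of $\mathcal A_j$ that cover $S$. This landscape is strictly monotone.

On the old changes, every new member of $\mathcal A_j$ restricts to $A_{j-1}$, which is already in $\mathcal A_{j-1}$. So old sets keep their scores, and the new record extends the old one. Let $U^j$ be the rule's payments on the new record. Put $L_j=\max_{A\in\mathcal A_j}U^j(A)$, and let $A_j$ attain this maximum.

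**What each phase can absorb.** Let $1\le i\le j$. Non-expropriation gives $U^j(A_{i-1})\ge L_{i-1}$. In particular $d_j:=L_j-L_{j-1}\ge0$. For $G\in\mathcal G_i$, the disjoint union $A_{i-1}\cup G$ belongs to $\mathcal A_j$, so
$$U^j(G)\le L_j-L_{i-1}.$$
Summing over $G\in\mathcal G_i$ and using Lemma 4(i), we get $U^j(B_i)\le q\,2^i(L_j-L_{i-1})$.

**What the rule must pay.** Each member of $\mathcal A_j$ meets $B_j$ in nothing or in one subset of one copy. By Lemma 4, the total score after phase $j$ is at least $2^jq^2$. Balance now gives
$$2^jq^2\le q\sum_{i\le j}2^i(L_j-L_{i-1})=q\sum_{l\le j}d_l\sum_{i\le l}2^i\le q\sum_{l\le j}2^{l+1}d_l.$$
Divide by $2^jq$ and sum over $j=1,\dots,q$:
$$q^2\le\sum_{l\le q}d_l\sum_{j\ge l}2^{l+1-j}\le4L_q.$$

**The ratio.** Let the operator own $A_q$. The record has at most $N$ changes. Adding $A_q$ to any set raises its cover number by at most 1, so $W(A_q)\le1+\eta N=1+1/q$. Hence
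$$\frac{U^q(A_q)}{W(A_q)}\ge\frac{q^2/4}{1+1/q}\ge\frac{q(q-1)}4.$$
The largest $q$ with $2^{q+1}N_q\le n$ is $(1+o(1))\ln n/(1+\ln2)$. Since $4(1+\ln2)^2<12$, the ratio exceeds $(\ln n)^2/12$ for all large $n$. ∎
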